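\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\ts}{\tau^{\star}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{Instance-Optimal Data Requirements for Grid Topology and Admittance Estimation from Generic Operating Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rin, Shames, Petersen and Ratnam showed that Kirchhoff's equations for a completely unknown $n$-node grid have a unique solution only after $n-1$ operating points have been measured. We determine, for each topology, how many are needed to identify the grid with probability one. We assume exact voltage and current phasors at all nodes and an invertible reduced admittance matrix. The answer $\ts(G)$ is the least dimension in which the true topology $G$, with any one edge added, is independent in the generic rigidity matroid. If the injections at the non-slack nodes have a joint density, a stopping rule that is told nothing about the grid recovers it after exactly $\ts(G)$ measurements, whatever the admittances are. For almost all admittances, no procedure with zero error probability on every grid stops earlier, even if it designs its measurements adaptively. Two measurements suffice for a single-phase radial grid, four for a planar grid, and five for a three-phase radial feeder. The count $n-1$ is needed only when at most one pair of nodes is unconnected. The optimal rule uses exhaustive search; a second rule uses at most twice as many measurements and takes polynomial time when the degeneracy is bounded. We also prove exact topology recovery under sufficiently small noise.
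\end{abstract}

\end{frontmatter}

\section{Introduction}

Switching, faults and repairs change the topology of an electric grid, and operators cannot always rely on their records. Phasor measurement units allow the topology and the line admittances to be recomputed from data. The grid has to remain unchanged while the data are collected, so the number of distinct operating points required is a basic limit on this approach.

This number has been studied through rank conditions. Yuan et al.\ in \cite{yuan} recover the admittance matrix from phasors at all nodes. Rin et al.\ in \cite{rinconf} identify the coefficient matrix of Kirchhoff's equations with a rigidity matrix. In \cite{rin}, which is our starting point, they prove that the equations of a completely unknown $n$-node grid have a unique solution if and only if $n-1$ independent operating points are measured. They obtain $n-2$ when one edge is known to be absent, and $1$ when the topology is a known tree. The later estimator in \cite{rinplug} also requires $n-1$ operating points, which its authors note are hard to obtain from natural load fluctuations.

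Other work uses the sparsity of real grids. Basiri et al.\ in \cite{basiri} and Ardakanian et al.\ in \cite{ard} apply compressed sensing and the lasso. Li et al.\ in \cite{li} prove sample bounds for random graph models, of order $\log n$ for random trees under Gaussian measurements. (Their converse of the same order rests on differential entropies, and does not constrain the exact data considered here.) For a \emph{known} sparsity pattern, Musco and Ramesh in \cite{musco} find the number of matrix--vector products needed to recover a matrix within a factor of two. None of these results gives the exact requirement of a given grid whose topology is unknown.

In this paper we find that requirement, for exact phasors at all nodes. Let $\kappa(G)$ be the least dimension in which the graph $G$ is independent in the generic rigidity matroid. We show that a completely unknown grid with topology $G$ is identified, with probability one, from
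\[
\ts(G)=\max_{e}\kappa(G+e)
\]
operating points with a joint density, where $e$ ranges over all pairs of nodes. This holds for every choice of admittances with an invertible reduced admittance matrix. In particular, it covers the algebraically dependent values produced by identical conductors and by coupling between phases. Conversely, for almost all admittances, no adaptive procedure that has zero error probability on every grid can stop earlier. The three counts in \cite{rin} are special cases of our formula, once prior information is included. For planar grids, the count falls from $n-1$ to at most four.

The key step is a description of all the graphs that can explain the data: they are the graphs whose rigidity closure contains $G$. Its proof uses the classical projective invariance of statics; see \cite{izm}. The parameter $\kappa$ appears, in connection with matrix completion, in the work of Gross and Sullivant \cite{gross}. The idea of validating a sparse solution with one more random measurement is due to Malioutov et al.\ \cite{mal}, and it can be adapted to give the upper bound $\kappa(G)+1$. Our result decides exactly when that extra measurement can be saved.

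Section~\ref{s2} introduces the model. Section~\ref{s3} derives the measurement count, a faster recovery rule, and a deterministic certificate for resistive--inductive grids. Section~\ref{s4} treats noise, Section~\ref{s5} evaluates the count on three test networks, and Section~\ref{s6} concludes. The lower bounds are proved in the Appendix.

\subsection*{Notation}

The node set is $\mathcal N=\{1,\dots,n\}$ with $n\ge3$, and $\E$ is the set of unordered pairs $ij$ of nodes. A graph on $\mathcal N$ is identified with its edge set $H\subseteq\E$, and $H+e=H\cup\{e\}$. We write $\C^H$ for the vectors in $\C^{\E}$ that vanish outside $H$. The \emph{degeneracy} of $H$ is the least $d$ such that every subgraph has a node of degree at most $d$. Equivalently, the nodes can be ordered so that each has at most $d$ later neighbours. The transpose $X^\top$ involves no conjugation, vector norms are Euclidean, and $\sigma_{\min}(X)=\min_{\|z\|=1}\|Xz\|$.

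\section{Preliminaries}\label{s2}

We use the model of \cite{rin}. A grid is an \emph{admittance vector} $y\in\C^{\E}$, and its \emph{topology} is $G=\supp y$. Voltages and injected currents satisfy
\[
I_i=\sum_{j\ne i}y_{ij}(V_i-V_j),\qquad i\in\mathcal N,
\]
or $I=YV$. Voltages are taken relative to the slack node $1$, so $V_1=0$. Deleting that node gives the reduced system $\bar I=\bar Y\bar V$. We call $y$ \emph{admissible} if $\bar Y$ is invertible, so that injections determine voltages. An admissible vector has a connected topology. If $G$ is connected, almost every $y\in\C^G$ is admissible, since $\det\bar Y\neq0$ for unit admittances.

A \emph{measurement} is a pair $(V,I)$. After $\tau$ measurements, let $p_i,q_i\in\C^\tau$ list the voltages and currents at node $i$, and stack these blocks into $p,q\in\C^{n\tau}$. Then
\begin{equation}\label{kirch}
q=A(p)\,y .
\end{equation}
The column $a_{ij}(p)$ of $A(p)$ has $p_i-p_j$ in block $i$, $p_j-p_i$ in block $j$, and zeros elsewhere. Thus $A(p)^\top$ is the rigidity matrix of the points $p_1,\dots,p_n$ \cite{rinconf}. Let $A_H(p)$ consist of the columns indexed by $H$, and let $\Sp_H(p)$ be their span. We say that $H$ \emph{fits} the data if $q\in\Sp_H(p)$.

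\begin{definition}
Let $r_\tau(H)=\max_{p\in\C^{n\tau}}\rank A_H(p)$. The graph $H$ is \emph{$\tau$-independent} if $r_\tau(H)=|H|$, and $\kappa(H)$ is the least such $\tau$. The \emph{closure} of $H$ is
\[
\cl_\tau(H)=\{e\in\E: r_\tau(H+e)=r_\tau(H)\}.
\]
\end{definition}

The minors of $A(p)$ are integer polynomials, so $r_\tau$ is the rank function of the usual real generic rigidity matroid. Independence is preserved when edges are deleted or $\tau$ is increased.

\begin{definition}
The operating points are \emph{generic for $y$} if the entries of $p_2,\dots,p_n$ are algebraically independent over the field $\mathbb Q(y)$ generated by the entries of $y$.
\end{definition}

In that case $\rank A_H(p)=r_\tau(H)$ for all $H$, so $e\in\cl_\tau(H)$ if and only if $a_e(p)\in\Sp_H(p)$.

\begin{remark}\label{density}
Fix an admissible $y$. If the reduced current vectors have a joint density, then so do the reduced voltage vectors. There are countably many nonzero polynomials over $\mathbb Q(y)$, and each vanishes on a null set. The operating points are therefore generic for $y$ with probability one. The density may be concentrated arbitrarily close to a nominal operating point.
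\end{remark}

We need the following standard facts.

\begin{lemma}\label{basic}
Let $H$ be a nonempty graph of degeneracy $d$.
\begin{enumerate}
\item[(i)] $(d+1)/2\le\kappa(H)\le d$.
\item[(ii)] $\kappa(H)\le\kappa(H+e)\le\kappa(H)+1$ for all $e\in\E$.
\item[(iii)] If $H$ is a complete graph on $m$ nodes, then $\kappa(H)=m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take points in $\C^d$ of which any $d+1$ are affinely independent. If $0\ne z\in\C^H$, some node meets between $1$ and $d$ edges of $\supp z$, and its block of $A(p)z$ is nonzero. Hence $\kappa(H)\le d$. Next, $H$ has a subgraph of minimum degree $d$, on $m$ nodes say. It has at least $dm/2$ edges. Its rank is at most $\tau(m-1)$, because the blocks of each column sum to zero. Hence $d<2\kappa(H)$.

(ii) If $A_H(p)$ has independent columns, the kernel of $A_{H+e}(p)$ has dimension at most one. One more suitable voltage vector makes it zero.

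(iii) The upper bound follows from (i). If $\tau\le m-2$, there is $w\ne0$ on the $m$ nodes with $\sum w_i=0$ and $\sum w_ip_i=0$. As in \cite{rin}, $z_{ij}=w_iw_j$ is then a nonzero kernel vector.
\end{proof}

\section{Problem Formulation}\label{s3}

Prior information is represented by a known set $\Eh\subseteq\E$ that contains the topology. The completely unknown grid is the case $\Eh=\E$.

A \emph{procedure} takes measurements one at a time. For each, it prescribes either $\bar I$ or $\bar V$ and observes the other. It may stop at any time and return an admittance vector. Its decisions are Borel functions of the earlier observations and of a random seed whose law does not depend on the grid. It is \emph{reliable} if, for every admissible $y\in\C^{\Eh}$, the probability that it returns a wrong vector is zero.

\begin{problem}\label{prob}
For each connected $G\subseteq\Eh$, find the number of measurements that a reliable procedure needs on grids with topology $G$. Find one procedure that attains this number for all $G$.
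\end{problem}

\subsection{Topologies that fit the measurements}

If $H$ fits the data, then one linear combination of the columns $a_e(p)$, $e\in G$, lies in $\Sp_H(p)$. We first show that each of these columns then lies there. No choice of admittances can produce a cancellation.

\begin{theorem}\label{fit}
Let $y$ be admissible with topology $G$, and let $\tau\ge1$ operating points be generic for $y$. A graph $H$ fits the data if and only if $G\subseteq\cl_\tau(H)$.
\end{theorem}

\begin{proof}
If $G\subseteq\cl_\tau(H)$, then $q=\sum_{e\in G}y_ea_e(p)\in\Sp_H(p)$. For the converse, suppose that $H$ fits.

Let $\tau=1$. If $H$ had a component $C$ not containing node $1$, then $\sum_{i\in C}I_i=0$. As $\bar Y$ is invertible, this is a nontrivial linear equation for $\bar V$ over $\mathbb Q(y)$, contrary to genericity. So $H$ contains a spanning tree. Hence $r_1(H)=n-1=r_1(\E)$ and $\cl_1(H)=\E$.

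Let $\tau\ge2$. By discarding edges without changing $\Sp_H(p)$, we may assume that $A_H(p)$ has independent columns. For a variable configuration $x$ with $x_1=0$, the minors of order $|H|+1$ of $[A_H(x),\,A(x)y]$ are polynomials over $\mathbb Q(y)$. They vanish at $p$, so they vanish identically. Therefore
\begin{equation}\label{allx}
\rank A_H(x)=|H|\ \Longrightarrow\ A(x)y\in\Sp_H(x).
\end{equation}

We apply \eqref{allx} to projective images of $p$. For $c\in\C^\tau$ near zero, put
\[
w_i=1+c^\top p_i,\quad x_i=p_i/w_i,\quad M_i=w_i\,\mathrm{Id}-p_ic^\top .
\]
Then $x_1=0$, each $M_i$ is invertible, and
\[
M_i(p_i-p_j)=w_jp_i-w_ip_j=w_iw_j(x_i-x_j).
\]
With $M=\mathrm{diag}(M_1,\dots,M_n)$, this gives
\[
a_{ij}(x)=\frac{M\,a_{ij}(p)}{w_iw_j}\qquad\text{for all }ij\in\E .
\]
Hence $A_H(x)$ has rank $|H|$ and $\Sp_H(x)=M\Sp_H(p)$. By \eqref{allx},
\begin{equation}\label{moved}
\sum_{ij\in G}\frac{y_{ij}}{w_iw_j}\,a_{ij}(p)\in\Sp_H(p).
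\end{equation}
The coefficients in \eqref{moved} vary with $c$, while the subspace does not.

Let $\lambda$ be a linear functional that vanishes on $\Sp_H(p)$, and define the homogeneous polynomial
\[
f(c_0,c)=\sum_{ij\in G}y_{ij}\,\lambda(a_{ij}(p))\prod_{k\ne i,j}(c_0+c^\top p_k).
\]
Multiplying \eqref{moved} by $\prod_kw_k$ shows that $f(1,c)=0$ near $c=0$. Thus $f$ is the zero polynomial.

Fix $ij\in G$. Since $\tau\ge2$ and $p$ is generic, no three of the points are collinear. So there is an affine function $u\mapsto c_0+c^\top u$ that vanishes at $p_i$ and $p_j$ and at no other $p_k$. At this $(c_0,c)$, the product in the term $ij$ of $f$ is nonzero and all other products are zero. Hence $\lambda(a_{ij}(p))=0$. As $\lambda$ was arbitrary, $a_{ij}(p)\in\Sp_H(p)$, that is, $ij\in\cl_\tau(H)$.
\end{proof}

\subsection{Admittance matrix estimation with an unknown graph}

Define
\begin{equation}\label{tstar}
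\ts(G)=\max_{e\in\Eh}\kappa(G+e).
\end{equation}
Algorithm~\ref{alg} uses only $\Eh$ and the data. It needs no bound on the number of lines or on their admittances. The next theorem shows that it solves Problem~\ref{prob}.

\begin{algorithm}[ht]
\caption{Estimation with an optimal stopping rule.}\label{alg}
\begin{algorithmic}[1]
\For{$\tau=1,2,\dots$}
\State Measure a new operating point and update $p$ and $q$.
\State Search for $H\subseteq\Eh$ such that $H$ fits the data and $A_{H+e}(p)$ has independent columns for all $e\in\Eh$.
\State If there is such an $H$, return the solution of \eqref{kirch} in $\C^H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $G\subseteq\Eh$ be connected. For every admissible $y$ with topology $G$, measured at operating points generic for $y$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} stops after exactly $\ts(G)$ measurements and returns $y$.
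\item[(b)] The vector $y$ is the unique sparsest solution of \eqref{kirch} in $\C^{\Eh}$ if and only if $\tau\ge\ts(G)$.
\end{enumerate}
Conversely, for each procedure and almost every $y\in\C^G$:
\begin{enumerate}
\item[(c)] If the procedure is reliable, it takes at least $\ts(G)$ measurements with probability one.
\item[(d)] Whether or not it is reliable, it has probability zero of returning $y$ after fewer than $\kappa(G)$ measurements.
\end{enumerate}
Moreover, $\kappa(G)\le\ts(G)\le\kappa(G)+1$.
\end{theorem}

\begin{proof}
(a) Suppose that $H$ passes the test at time $\tau$. Then $\cl_\tau(H)\cap\Eh=H$, so Theorem~\ref{fit} gives $G\subseteq H$. Since $A_H(p)$ has independent columns, the vector returned is $y$. Also, $G+e\subseteq H+e$ is $\tau$-independent for all $e\in\Eh$, so $\tau\ge\ts(G)$. At time $\ts(G)$, the graph $H=G$ passes the test.

(b) Let $\tau\ge\ts(G)$, and let $y'\in\C^{\Eh}$ be a solution whose support $H$ has $|H|\le|G|$. By Theorem~\ref{fit}, $\Sp_G(p)\subseteq\Sp_H(p)$. The first space has dimension $|G|$ and the second has dimension at most $|G|$, so they are equal. Thus $H\subseteq\cl_\tau(G)\cap\Eh=G$, and independence of $G$ gives $y'=y$.

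If $\tau<\ts(G)$, there are $e\in\Eh$ and $0\ne z\in\C^{G+e}$ with $A(p)z=0$. No column of $A(p)$ is zero, so $z_g\ne0$ for some $g\in G$. Then $y-(y_g/z_g)z$ is another solution with at most $|G|$ nonzero entries.

Parts (c) and (d) are proved in the Appendix. The last claim is Lemma~\ref{basic}(ii).
\end{proof}

By Remark~\ref{density}, Algorithm~\ref{alg} with random injections is reliable. It is therefore optimal for every topology at once, and designing the measurements gains nothing. Part (d) includes procedures built for $G$, so knowing the topology saves at most one measurement for almost all admittances.

\begin{remark}
Theorem~\ref{main} is consistent with \cite[Theorem~1]{rin}. For $\Eh=\E$ and $\tau<n-1$, equation \eqref{kirch} does have other admissible solutions $y'$. However, once $\tau\ge\ts(G)$, the operating points are generic for none of them, since Algorithm~\ref{alg} would otherwise have to return both $y$ and $y'$. A grid that is fixed before the injections are drawn has probability zero of producing data that are not generic for it.
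\end{remark}

\begin{remark}
For a completely unknown grid, all non-slack nodes must be excited. If node $j\ne1$ never injects current and $b$ is its column of $\bar Y$, then $b^\top\bar V=0$ always. The matrices $\bar Y+s\,bb^\top$, for small $s$, then respond identically to every injection used.
\end{remark}

\subsection{Admittance matrix estimation with radial, planar and dense graphs}

We now evaluate \eqref{tstar}. The properties of $G$ listed below are not disclosed to the estimator.

\begin{corollary}\label{values}
Let $\Eh=\E$ and let $G$ be connected. Then $2\le\ts(G)\le n-1$, and the following hold.
\begin{enumerate}
\item[(i)] $\ts(G)=n-1$ if and only if $|\E\setminus G|\le1$.
\item[(ii)] $\ts(G)=2$ if and only if every set of $m\ge4$ nodes spans at most $2m-4$ edges. This includes all trees and all triangle-free planar graphs.
\item[(iii)] If $G$ is planar, then $\ts(G)\le4$, with equality for triangulations with $n\ge5$.
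\item[(iv)] Suppose that the nodes are grouped into buses of at most three nodes, that the buses form a tree, and that each edge lies within a bus or joins adjacent buses. Then $\ts(G)\le5$.
\end{enumerate}
\end{corollary}

\begin{proof}
Some $G+e$ has at least $n$ edges, whereas $r_1(\E)=n-1$. So $\ts(G)\ge2$. The upper bound and (i) follow from Lemma~\ref{basic}, since every graph other than $\E$ has degeneracy at most $n-2$.

(ii) By the theorem of Pollaczek-Geiringer and Laman \cite{laman}, a graph is $2$-independent if and only if every $m\ge2$ nodes span at most $2m-3$ edges. For $m\le3$ this is automatic. For $m\ge4$ we have $\binom m2\ge2m-2$, so it holds for all $G+e$ exactly under the stated condition.

(iii) Planar graphs are $3$-independent by Gluck's theorem \cite{gluck}, so $\ts(G)\le4$. A triangulation with one new edge has $3n-5$ edges, which exceeds $r_3(\E)=3n-6$.

(iv) We show that $G+e$ has degeneracy at most $5$ by deleting leaf buses in turn. Within a leaf bus, first delete the nodes that are not joined by $e$ to another bus. Each has degree at most $2+3$. At most one node remains, and its degree is at most $3+1$.
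\end{proof}

\begin{remark}
For a connected prior $\Eh$, the largest value of $\ts(G)$ over connected $G\subseteq\Eh$ is $\kappa(\Eh)$. By Lemma~\ref{basic}, this is $n-1$ for the complete graph, $1$ for a tree, and $n-2$ for the complete graph minus an edge. These are the counts in Theorems~1, 3 and~4 of \cite{rin}.
\end{remark}

\subsection{Admittance matrix estimation by node elimination}

The search in Algorithm~\ref{alg} may take exponential time. A faster rule removes nodes of low degree one at a time, as is done in \cite{becker} for unweighted graphs and in \cite{musco} for known sparsity patterns.

Start with $U=\mathcal N$. While $|U|>1$, search for $i\in U$ and $S\subseteq U\setminus\{i\}$ with $|S|\le\tau-1$ such that
\begin{equation}\label{local}
q_i=\sum_{j\in S}z_j(p_i-p_j)
\end{equation}
has a solution. Record the admittance $z_j$ for $ij$ when $j\in S$, and zero for the other $j\in U$. Replace $q_j$ by $q_j-z_j(p_j-p_i)$ for $j\in S$, and delete $i$ from $U$.

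\begin{theorem}\label{peel}
Let $y$ be admissible, let its topology $G$ have degeneracy $d$, and let the operating points be generic for $y$. The elimination rule records only correct values and uses $O(\tau^3n^{\tau+1})$ arithmetic operations. It runs to completion if and only if $\tau\ge d+1$. Moreover, $d+1\le2\kappa(G)\le2\ts(G)$.
\end{theorem}

\begin{proof}
If the values recorded so far are correct, then
\[
q_i=\sum_{j\in U\setminus\{i\}}y_{ij}(p_i-p_j).
\]
Suppose that $i$ has a neighbour in $U\setminus S$. The differences $p_i-p_j$, $j\neq i$, can be prescribed freely. So the $|S|+1\le\tau$ vectors $q_i$ and $p_i-p_j$, $j\in S$, are independent for some $p$, and hence for every $p$ generic for $y$. This contradicts \eqref{local}.

Thus $S$ contains all neighbours of $i$ in $U$, and independence of the $p_i-p_j$, $j\in S$, gives $z_j=y_{ij}$. A node can therefore be deleted exactly when it has at most $\tau-1$ neighbours in $U$, which proves the condition for completion. Each of at most $n$ rounds tests at most $n^{\tau}$ pairs $(i,S)$, at cost $O(\tau^3)$ each. The last claim follows from Lemma~\ref{basic}.
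\end{proof}

Running the rule after each measurement removes the need to know $d$. A single-phase radial grid is recovered from two measurements in $O(n^3)$ operations.

\subsection{Admittance matrix estimation with resistive--inductive lines}

Call $y$ \emph{resistive--inductive} if $\operatorname{Re}y_e\ge0\ge\operatorname{Im}y_e$ for all $e\in\E$. Within this class, a few designed measurements make the solution of \eqref{kirch} unique in the strict sense of \cite{rin}, with no topology information. We combine node elimination with the nonnegative polynomial argument of \cite{fuchs,dt}.

\begin{theorem}\label{cert}
Let $y$ be resistive--inductive, with a topology of degeneracy $d$. Let $t_1=0,t_2,\dots,t_n$ be distinct real numbers, and measure the voltages $V_j^{(k)}=t_j^k$ for $k=1,\dots,2d+2$. Then $y$ is the only resistive--inductive solution of \eqref{kirch} in $\C^{\E}$.
\end{theorem}

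\begin{proof}
Let $y'$ be such a solution and put $z=y'-y$. For every node $i$ and every polynomial $h$ of degree at most $2d+2$,
\[
\sum_{j\ne i}z_{ij}\,\bigl(h(t_i)-h(t_j)\bigr)=0 .
\]
Order the nodes so that each has at most $d$ later neighbours in $\supp y$. Suppose that $z$ vanishes on all pairs containing a node earlier than $i$. Let $S$ consist of $i$ and its later neighbours.

The choice $h(t)=\prod_{j\in S}(t-t_j)^2$ gives $\sum_j y'_{ij}h(t_j)=0$, summed over the later nodes $j\notin S$. Here $h(t_j)>0$, so taking real and imaginary parts gives $y'_{ij}=0=y_{ij}$ for these $j$. For $l\in S\setminus\{i\}$, the choice $h(t)=\prod_{j\in S\setminus\{l\}}(t-t_j)$ now gives $z_{il}=0$. By induction, $z=0$.
\end{proof}

Once Theorem~\ref{peel} has produced $y$, these voltages can be obtained by injecting the currents $YV^{(k)}$. With probability one, a total of $3d+3$ measurements thus leaves a single resistive--inductive grid consistent with the data.

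\section{Admittance matrix estimation in the presence of noise}\label{s4}

Suppose that we observe $(\tilde p,\tilde q)$ with $\|(\tilde p,\tilde q)-(p,q)\|\le\epsilon$. As in the structured total least squares problem of \cite{rin}, we allow corrections to both voltages and currents. We minimize the number of lines:
\begin{equation}\label{noisy}
\begin{aligned}
&\min_{y'\in\C^{\Eh},\;p'\in\C^{n\tau}}\ |\supp y'|\\
&\text{s.t.}\quad \|(p',A(p')y')-(\tilde p,\tilde q)\|\le\epsilon .
\end{aligned}
\end{equation}
Put $\sigma_G=\sigma_{\min}(A_G(p))$. Let $\sigma$ be the minimum of $\sigma_G$ and of the numbers $\sigma_{\min}([A_H(p),q])$, over all $\tau$-independent $H\subseteq\Eh$ with $H\ne G$ and $|H|\le|G|$.

\begin{theorem}\label{noise}
Let $y$ be admissible with topology $G\subseteq\Eh$, and let $\tau\ge\ts(G)$ operating points be generic for $y$. Then $\sigma>0$. If $\epsilon\le\sigma/(4\sqrt{2n})$, every minimizer $y'$ of \eqref{noisy} has topology $G$ and satisfies
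\[
\|y'-y\|\le\frac{4\sqrt{2n}\,\sqrt{1+\|y\|^2}}{\sigma_G}\,\epsilon .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{main}(b), none of the graphs $H$ in the definition of $\sigma$ fits the exact data. All matrices in that definition therefore have independent columns, and $\sigma>0$.

Let $(y',p')$ be a minimizer, and put $H=\supp y'$ and $q'=A(p')y'$. Since $(y,p)$ is feasible, $|H|\le|G|$. By minimality, $A_H(p')$ has independent columns, so $H$ is $\tau$-independent. The vector $(\Delta p,\Delta q)=(p'-p,q'-q)$ has norm at most $2\epsilon$. From $\sum_{i<j}\|\Delta p_i-\Delta p_j\|^2\le n\|\Delta p\|^2$ we obtain the Frobenius norm bound
\[
\|[A(\Delta p),\Delta q]\|_F\le2\sqrt{2n}\,\epsilon\le\sigma/2 .
\]
If $H\ne G$, then $[A_H(p'),q']$ has independent columns, which contradicts $q'\in\Sp_H(p')$. So $H=G$. Finally,
\[
A(p')(y'-y)=\Delta q-A(\Delta p)y
\]
and $\sigma_{\min}(A_G(p'))\ge\sigma_G/2$, which gives the error bound.
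\end{proof}

\begin{remark}
The margin $\sigma$ depends on the grid and on the operating points, and we prove no uniform lower bound for it. At a fixed noise level, more than $\ts(G)$ measurements may be needed.
\end{remark}

\section{Application to test networks}\label{s5}

Table~\ref{tab} evaluates $\ts$ for the three networks studied in \cite{rin}, treating each as completely unknown. As in that paper, shunts are omitted and all nodes are excited. The entries are derived below; they are not simulation results.

\begin{table}[ht]
\centering
\caption{Exact measurements required without topology information.}\label{tab}
\begin{tabular}{lccc}
\hline
Network & $n$ & Count in \cite{rin} & $\ts(G)$\\
\hline
IEEE 13-node, three-phase & 32 & 31 & $\le5$\\
IEEE 14-node & 14 & 13 & 3\\
IEEE 123-node, single-phase & 123 & 122 & 2\\
\hline
\end{tabular}
\end{table}

The two feeders are covered by parts (iv) and (ii) of Corollary~\ref{values}. The 14-node network has the lines 1--2, 1--5, 2--3, 2--4, 2--5, 3--4, 4--5, 4--7, 4--9, 5--6, 6--11, 6--12, 6--13, 7--8, 7--9, 9--10, 9--14, 10--11, 12--13 and 13--14. In the order
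\[
8,7,1,3,2,5,4,9,10,11,14,6,12,13,
\]
each node has at most two later neighbours, so $\ts(G)\le3$. Adding the pair 1--4 creates a complete graph on $\{1,2,4,5\}$, so $\ts(G)\ge3$. On the 14-node and 123-node networks, the elimination rule of Theorem~\ref{peel} already attains the optimum.

\section{Conclusion}\label{s6}

With exact phasors at all nodes and generic operating points, the data requirement of an unknown grid is $\max_e\kappa(G+e)$. One stopping rule attains this count for all admissible grids, and for almost all admittances no reliable adaptive procedure improves on it. For radial and planar grids, the count is bounded independently of the number of nodes. We leave open whether the optimum can always be attained in polynomial time, and how the requirement grows at a fixed noise level.

\section*{Appendix}

We prove parts (c) and (d) of Theorem~\ref{main}. A rank count alone is insufficient, because the voltages seen by an adaptive procedure depend on the grid.

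Let $F$ be a complex affine subspace of $\C^{\E}$ containing an admissible vector. Write $\vec F$ for its direction space and $F^\circ$ for its admissible part, which is open and has null complement. Null sets refer to Lebesgue measure on the affine space in question. In a space of dimension zero, only the empty set is null.

A prescribed current or voltage defines a holomorphic map $\phi:y\mapsto(V,I)$ on admissible vectors. Put $K_y=\ker A(V)$, where $V$ is the voltage in $\phi(y)$. For admissible $y$ and $y'$,
\begin{equation}\label{fibre}
\phi(y')=\phi(y)\iff y'-y\in K_y,\qquad \ker d\phi_y=K_y .
\end{equation}
The first claim is \eqref{kirch}. For the second, let $\bar Z$ be the reduced matrix of a direction $z$. The derivative of the response is $\bar Z\bar V$ for a prescribed voltage and $-\bar Y^{-1}\bar Z\bar V$ for a prescribed current.

Put $F_y=F\cap(y+K_y)$. For a Borel set $S$ of admissible vectors, define
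\[
S^F=\{y\in F^\circ: S\cap F_y\text{ is not null in }F_y\}.
\]

\begin{lemma}\label{slice}
The set $S\cap F$ is null in $F$ if and only if $S^F$ is.
\end{lemma}

\begin{proof}
By \eqref{fibre}, the rank of $\phi$ restricted to $F^\circ$ is $\dim F-\dim F_y$ at $y$. Let $r$ be its maximum. The points of smaller rank form a null set that is a union of level sets, and we discard them. By the constant rank theorem, countably many charts cover the rest, in each of which $\phi$ is a projection onto an open subset of $\C^r$ followed by an embedding.

Let $B$ be the set of values whose level sets meet $S$ in a non-null set. Fubini's theorem in these charts shows that $S\cap F$ is null if and only if $B$ has $2r$-dimensional Hausdorff measure zero. In the same charts, this is equivalent to $\phi^{-1}(B)$ being null in $F$. That set is $S^F$, apart from the discarded points.
\end{proof}

Call $F$ \emph{$\tau$-ambiguous} if $\vec F\cap\ker A(p)\ne\{0\}$ for every $p\in\C^{n\tau}$. For $\tau=0$, this means $\dim F\ge1$. If $F$ is $\tau$-ambiguous and $\tau\ge1$, then every $F_y$ is $(\tau-1)$-ambiguous.

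\begin{lemma}\label{adapt}
Consider a deterministic procedure that takes $\tau$ measurements and then returns a vector or abstains. Let $R$ and $W$ be the sets of admissible vectors on which it returns a right and a wrong answer, respectively.
\begin{enumerate}
\item[(i)] If $F$ is $\tau$-ambiguous, then $R\cap F$ is null in $F$.
\item[(ii)] If $F$ is a hyperplane in a $\tau$-ambiguous affine space $L$ and $R\cap F$ is not null in $F$, then $W\cap L$ is not null in $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\tau$. For $\tau=0$ the output is constant, so $R$ has at most one point. This gives (i). In (ii), $F$ must be that point, and the answer is wrong at every other admissible point of the line $L$.

Let $\tau\ge1$ and let $\phi$ be the first measurement. On each level set of $\phi$, the procedure continues as a procedure with $\tau-1$ measurements. In (i), induction gives $R^F=\emptyset$, and Lemma~\ref{slice} applies.

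In (ii), $R^F$ is not null, by Lemma~\ref{slice}. For $y\in R^F$, part (i) shows that $F_y$ is not $(\tau-1)$-ambiguous, whereas $L_y$ is. So $F_y=F\cap L_y$ is a hyperplane in $L_y$. By induction,
\begin{equation}\label{wrong}
W\cap L_y\text{ is not null in }L_y\quad\text{for all }y\in R^F .
\end{equation}
It remains to show that these level sets fill a non-null part of $L$.

Choose $y_0\in R^F$ such that $R^F$ is not null in any neighbourhood of $y_0$ in $F$. Such a point exists, since otherwise countably many null sets would cover $R^F$. As $F_{y_0}$ is not $(\tau-1)$-ambiguous, there is $u\in\C^{n(\tau-1)}$ such that $A(u)$ is injective on $\vec F\cap K_{y_0}$. Define
\[
\Phi(y)=\bigl(\phi(y),\,A(u)y\bigr),\qquad y\in L^\circ .
\]
The kernel of $d\Phi_y$ is $\vec L\cap K_y\cap\ker A(u)$, which is nonzero because $L$ is $\tau$-ambiguous. So $\Phi$ has rank at most $\dim F$ everywhere. At $y_0$ its derivative is injective on $\vec F$. Hence $\Phi$ has constant rank $\dim F$ near $y_0$.

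By the constant rank theorem, $\Phi$ is a submersion from a neighbourhood of $y_0$ in $L$ onto a manifold of dimension $\dim F$. Its restriction to $F$ is a local diffeomorphism to that manifold. Thus $\rho=(\Phi|_F)^{-1}\circ\Phi$ is a submersion from a neighbourhood of $y_0$ in $L$ onto a neighbourhood of $y_0$ in $F$, and $\phi\circ\rho=\phi$.

By Fubini's theorem, $\rho^{-1}(R^F)$ is not null in $L$. Each $y$ in this set has $L_y=L_{\rho(y)}$, and so lies in $W^L$ by \eqref{wrong}. Lemma~\ref{slice}, applied to $L$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c) and (d)]
Truncate the procedure after $\tau$ measurements. It abstains if it has not stopped, and takes dummy measurements if it stops earlier. For each value of the seed, this is a procedure as in Lemma~\ref{adapt}. Let $F=\C^G$.

For (d), take $\tau=\kappa(G)-1$. Then $F$ is $\tau$-ambiguous, so $R\cap F$ is null for every seed. By Fubini's theorem, the probability of a right answer is zero for almost every $y\in F$.

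For (c), take $\tau=\ts(G)-1$. If $\kappa(G)=\ts(G)$, the claim follows from (d) and reliability. Otherwise, choose $e\in\Eh\setminus G$ with $\kappa(G+e)=\ts(G)$. The space $L=\C^{G+e}$ is $\tau$-ambiguous and contains $F$ as a hyperplane. By reliability and Fubini's theorem, $W\cap L$ is null in $L$ for almost every seed. By Lemma~\ref{adapt}(ii), $R\cap F$ is then null in $F$. So, for almost every $y\in F$, the probability of a right answer within $\tau$ measurements is zero. The probability of a wrong answer is also zero. The procedure therefore takes at least $\ts(G)$ measurements with probability one.
\end{proof}

\end{document}
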